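# CHECK ONE CRITIC OR ALL? SAMPLE-COMPLEXITY LIMITS FOR BEST-OF-K CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Candidate-exposure certificates use confidence intervals to show that a critic selects well among $K$ sampled actions. We determine how much data a better certificate could save. Consider one decision with $A\ge4$ uniformly proposed actions, Bernoulli rewards, $2\le K\le A$, and a tolerance $\varepsilon$ below a universal constant. A certificate must accept a correct ranking with high probability. Certificates that cover every value vector in a confidence box require $\Theta(A\log A/\varepsilon^2)$ observations. General certificates valid for all critics simultaneously require $\Theta(A\log K/\varepsilon^2)$. Certificates for one critic chosen in advance require $\Theta(A\log(1+K/\sqrt A)/\varepsilon^2)$, so at fixed budget and tolerance they can leave most actions unobserved. This saving is fragile: at fixed $K$, also accepting losses up to a fixed fraction of a sufficiently small tolerance requires $A^{1-\alpha}/\varepsilon^2$ observations, up to constants, for every $\alpha>0$. Finally, consider $H$-layer problems with $M$ state–action rows. For large $M$ and sufficiently small $\varepsilon$, certifying a fixed, exactly budget-matched critic takes $\Theta\big((K^2/(2K-1))^H\sqrt M/\varepsilon^2\big)$ proposal episodes in the worst case.

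## 1 INTRODUCTION

An offline reinforcement learning agent can act by drawing $K$ actions from a proposal and executing the one its critic prefers (Ghasemipour et al., 2021). Before deploying this rule, one would like evidence that it loses little against the best choice from the same candidates.

Anonymous (2026) obtains such evidence from confidence intervals. Their exposure envelope charges an uncertain comparison only when the candidates make it decisive, and it is within a factor of four of the worst loss over the confidence box. In their slack analysis, the largest share is already present when the true values are replaced by the box. Their statistical lower bound covers two actions. It therefore does not say whether, with many actions, this slack reflects missing information or the form of the certificate.

The answer depends on what the certificate promises. A box locates every action value at once. A weaker promise is that no bad critic is accepted, however many are tried on the same data. A still weaker promise concerns one critic that was fixed before the data were seen. We ask: *how many observations does each promise require?*

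For one decision with a uniform proposal, we answer up to universal constants. At fixed $K$, abandoning boxes saves a factor of order $\log A$ and no more, provided that adaptive reuse is retained. Giving up reuse saves a further factor of order $\sqrt A$. The second saving decays as search grows, and boxes are optimal for all three promises once $K\ge A^{1/2+c}$ for a fixed $c>0$.

The main construction is an exposure-weighted moment that bounds selection loss and can be estimated from repeated observations of the same action. We also show that the polynomial saving does not survive a constant-factor tolerance requirement. For exactly budget-matched critics, we identify the worst-case growth with the horizon at small tolerances.

## 2 Related work

**Certificates for candidate selection.** The closest work is Anonymous (2026), from which we take the model, the loss, and the idea that higher-ranked candidates screen errors. Their Theorem 10 gives a minimax learning rate for two actions. We study certification with many actions. Huang et al. (2025) analyze best-of-$N$ selection under a given bound on scoring error, whereas our certificates must establish reliability from data.

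**Policy verification.** Dann et al. (2019) attach optimality certificates to learned policies. Wagenmaker & Pacchiano (2023) verify policies using offline and online data. Ariu et al. (2025) test policy values, and Wang (2026) derives instance-dependent rates for certifying improvement. Checking is known to be easier than learning in other models. Examples include optimal-value estimation in linear contextual bandits (Kong et al., 2020), verification of smooth bandit strategies with a prover and chosen queries (Christ et al., 2025), and bounds on optimal stopping costs (*Certifying the Optimality of a Stopping Policy*, 2027). Our data are passive, and our comparator shares the candidate budget.

**Signal detection and shape testing.** The square-root rate and its sparse transition are classical for a simple Gaussian null (Baraud, 2002; Collier et al., 2017). Our fixed-critic lower bounds adapt those mixture arguments, with $A/K$ as the sparsity. The upper bound faces a composite null, because a correct ranking permits every monotone value vector. We follow the fit-then-test strategy of Robins & van der Vaart (2006) and Acharya et al. (2015), using a multiscale band in the style of Dümbgen (2003). The monotonicity test of Acharya et al. has an additive learning cost of higher order in $1/\varepsilon$. Our exposure weights avoid such a cost.

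**Other lower-bound tools.** We use Fano's inequality in the form of Duchi & Wainwright (2013), and moment-matching priors as in Lepski et al. (1999) and Cai & Low (2011).

## 3 Setup: What must a certificate promise?

There are $A$ actions, a known proposal $\beta$ with full support, and unknown means $v\in[0,1]^A$. The data are $N$ independent pairs $(X_i,Y_i)$ with $X_i\sim\beta$ and $Y_i\sim\mathrm{Ber}(v_{X_i})$. We identify a critic $q$ with its ranking, including tie priority. A candidate set $C$ consists of $K\ge2$ independent proposal draws, and $I_q(C)$ is its highest-ranked member. The loss is

$$\ell_K(q,v)=\mathbb E_C\Big[\max_{a\in C}v_a-v_{I_q(C)}\Big].$$

Call $q$ *correct* if this loss is zero, or equivalently if $v$ is nondecreasing along $q$. For a box $[l,u]$, let $R_K(q;l,u)=\sup_{v'\in[l,u]}\ell_K(q,v')$. The exposure envelope $\Gamma_K\ge R_K$ takes this supremum separately for each candidate set.

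A certificate at tolerance $\varepsilon$ maps the data, possibly with randomization, to a set $\mathcal S$ of accepted rankings. It is *complete* if $\mathbb P_v(q\in\mathcal S)\ge.9$ for every $v$ and every correct $q$. We distinguish three forms of validity.

- **Pointwise.** If $\ell_K(q,v)>\varepsilon$, then $\mathbb P_v(q\in\mathcal S)\le.1$.
- **Reusable.** For every $v$, with probability at least $.9$, every member of $\mathcal S$ has loss at most $\varepsilon$.
- **Rectangular.** Some data-dependent box contains $v$ with probability at least $.9$ for every $v$, and every accepted $q$ has $R_K(q;l,u)\le\varepsilon$.

Let $N_{\rm one}\le N_{\rm all}\le N_{\rm box}$ be the least sample sizes admitting a complete certificate of each type.

In a one-step problem, the exposure check and the root-value check of Anonymous (2026) are both rectangular, since each bounds $R_K$ on the reward confidence box. Exact enumeration of that box's vertices is also rectangular.

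The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## 4 HOW MUCH DATA DOES EACH PROMISE COST?

**Theorem 1** (Three certification rates). *There is a universal $\varepsilon_0>0$ such that, for uniform $\beta$, $A\ge4$, $2\le K\le A$, and $0<\varepsilon\le\varepsilon_0$,*

$$N_{\rm box}\asymp\frac{A\log A}{\varepsilon^2},\qquad N_{\rm all}\asymp\frac{A\log K}{\varepsilon^2},\qquad N_{\rm one}\asymp\frac{A}{\varepsilon^2}\log\Big(1+\frac K{\sqrt A}\Big).$$

*The lower bounds allow unlimited computation. The envelope $\Gamma_K$, applied to a suitable box, attains the first rate.*

Table 1: Order of $\varepsilon^2N$ in Theorem 1.

| Budget | Rectangular | Reusable | Pointwise |
|---|---|---|---|
| $K=2$ | $A\log A$ | $A$ | $\sqrt A$ |
| $K=A^{1/4}$ | $A\log A$ | $A\log A$ | $A^{3/4}$ |
| $K=A^{1/2}$ | $A\log A$ | $A\log A$ | $A$ |
| $K=A^{3/4}$ | $A\log A$ | $A\log A$ | $A\log A$ |

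The rates reflect three different tasks. Search exposes a set of underrated actions once it has about $A/K$ members. A pointwise certificate must detect that such a set exists. A reusable certificate must be able to locate it, because any accepted ranking is a learned policy. A box must rule out underrated actions individually, even when they are too few to affect selection.

**What a better envelope can achieve.** The rectangular lower bound applies to every valid box, including boxes whose endpoints pool information across actions. Consequently, neither a better interval construction nor the replacement of $\Gamma_K$ by $R_K$ can improve the worst-case order $A\log A/\varepsilon^2$.

## 5 CERTIFYING A RANKING WITHOUT ESTIMATING EVERY VALUE

Fix $q$ and label the actions in increasing order. Let $m\in[0,1]^A$ be any nondecreasing pilot vector, and let $W$ be the maximum of $m$ over $K-1$ proposal draws. For $t>0$ and even $p\ge2$, define

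$$x_a=\frac{v_a-m_a}{t},\qquad t_a=t+\frac{t}{KA\beta_a},\qquad \omega_a=\mathbb E_W\frac{t}{t_a+|m_a-W|/2},\qquad \Psi_p=\sum_a\beta_a\omega_ax_a^p .$$

The weights $\omega_a\in(0,1]$ are known once $m$ is known. They discount an action whose pilot value is far from that of its strongest competitor.

**Lemma 2** (Moment exposure bound). *For every $v$, monotone or not,*

$$\ell_K(q,v)\le4t+\tfrac12Kt\,\Psi_p. \tag{1}$$

To use (1), we need a pilot that makes $\Psi_p$ small when the ranking is correct. The usual squared error of a monotone fit is of order $N^{-2/3}$, which would suggest $\varepsilon^{-3}$ observations. The weights give a bound that depends on $N$ and $t$ only through $Nt^2$.

**Lemma 3** (Screened pilot error). *Let $K\le A$ and $\Lambda=\log(300A^2)$, and suppose $r=8\Lambda^2/(Nt^2)\le1$. From $N$ observations one can compute a nondecreasing $m\in[0,1]^A$ with the following property. If $q$ is correct, then with probability at least $.99$,*

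$$\max_a\beta_ax_a^2\le\frac{8\Lambda}{Nt^2}\qquad\text{and}\qquad\Psi_2\lesssim r^{2/3}.$$

A second sample estimates $\Psi_p$ without bias, using products of $p$ residuals observed at the same action. For small budgets, pairs suffice and the proposal can be arbitrary.

**Theorem 4** (Small budgets). *For every full-support proposal, $2\le K\le\sqrt A$, and $0<\varepsilon\le1$,*

$$N_{\rm one}\lesssim K\sqrt A/\varepsilon^2.$$

For uniform proposals and $\sqrt A<K\le A^{3/5}$, we take $p\asymp\log(1+K/\sqrt A)$. Above that range, boxes already attain the pointwise rate.

## 6 What if the ranking is only nearly correct?

The preceding test is valid for every value vector, but it is only required to accept correct rankings. One might also ask it to accept a loss of $\varepsilon/4$, by analogy with the factor-four envelope. No fixed factor is compatible with a polynomial saving in $A$.

**Theorem 5** (Cost of tolerance). *Fix $K\ge2$, $D\ge2$, and $\alpha>0$. There are $c,\varepsilon_1,A_1>0$, depending only on these parameters, such that the following holds for uniform $\beta$, $A\ge A_1$, and $\varepsilon\le\varepsilon_1$. If a pointwise valid certificate accepts each ranking of loss at most $\varepsilon/D$ with probability at least $.9$, then*

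$$N\ge cA^{1-\alpha}/\varepsilon^2.$$

The reusable certificate in Appendix A.3 accepts all losses up to $\varepsilon/2$. Hence the optimal exponent of $A$ for this task is one.

## 7 How does the cost grow with the horizon?

Consider an undiscounted Markov decision process with layers $h=0,\dots,H-1$, at most $M$ state–action rows, and rewards in $[0,1]$. The proposal is known. Rewards and transitions are unknown, and the data are $N$ independent episodes generated by the proposal. Write

$$\mathcal F_Kq(s)=\mathbb E_C\max_{a\in C}q(s,a),\qquad \mathcal T_Kq=r+P\mathcal F_Kq.$$

Let $Q_K$ be the fixed point of $\mathcal T_K$, let $\pi_{q,K}$ be the policy that selects by $q$, and let $J_K=J(\pi_{Q_K,K})$ be the best return available from the sampled sets.

Fix a critic with values in $[0,H-h]$ at layer $h$. A test must accept with probability at least $.9$ if $q=Q_K$. It must accept with probability at most $.1$ if $J_K-J(\pi_{q,K})>\varepsilon$. Completeness now assumes correct *values*. Let $N_H$ be the least number of episodes that suffices for every such layout, proposal, and critic.

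**Theorem 6** (Horizon dependence). *Let $K\ge2$, $0<\varepsilon\le1$, and $\kappa=K^2/(2K-1)$. Then*

$$N_H\lesssim\frac{\kappa^H\sqrt M}{\varepsilon^2}+\frac{K^HM\log(2M)}{\varepsilon}.$$

*If $M\ge M_0(H,K)$ and $\varepsilon\le K^{1-H}/20$, then $N_H\gtrsim\kappa^H\sqrt M/\varepsilon^2$, even with known deterministic transitions.*

The bounds match for sufficiently small $\varepsilon$, and their constants do not depend on $H$ or $K$. The base $\kappa$ is the supremum of the second moment of the one-step likelihood ratio between best-of-$K$ selection and its proposal.

## 8 Discussion and practical scope

In the uniform one-step model at fixed budget, a reusable certificate can improve on boxes by only a logarithmic factor. A polynomial improvement is available when an accurate critic comes from elsewhere and only needs to be checked.

All rates are worst-case statements at fixed confidence, and particular instances can be easier. We have not optimized constants or run experiments. The results concern near-optimality at a given budget and do not address policy-replacement tests.

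## A Complete proofs

For uniform proposals, write $n=N/A$. The *lower half* is the set of the $\lfloor A/2\rfloor$ lowest-ranked actions.

### A.1 Two facts used in the lower bounds

Suppose that a top segment of the ranking has mass at least $1/2$ and constant value $1/2$. Suppose also that actions of total mass at least $\rho$ have value $1/2+\Delta$. A loss of at least $\Delta$ occurs whenever the first draw is in the top segment and one of the other $K-1\ge K/2$ draws is raised. Thus

$$\ell_K(q,v)\ge\tfrac\Delta2\big(1-e^{-K\rho/2}\big). \tag{2}$$

Next, let $\mathbb P_0$ be the law of the data under $v\equiv1/2$. Under $v=1/2+\theta$, one observation has likelihood ratio $1+2\theta_X(2Y-1)$. For a mixture $\bar{\mathbb P}$ over $\theta$, and an independent copy $\theta'$,

$$1+\chi^2(\bar{\mathbb P}\|\mathbb P_0)=\mathbb E\Big(1+4\sum_a\beta_a\theta_a\theta'_a\Big)^N\le\mathbb E\exp\Big(4N\sum_a\beta_a\theta_a\theta'_a\Big). \tag{3}$$

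Total variation is at most $\frac12\sqrt{\chi^2}$. If (3) is below two, no test can therefore accept with probability at least $.9$ under $\mathbb P_0$ and at most $.1$ under $\bar{\mathbb P}$.

### A.2 Proof of Theorem 1: lower bounds

In each case $\Delta$ is a constant multiple of $\varepsilon$. Choose $\varepsilon_0$ so that $\Delta\le1/4$.

**Pointwise certificates.** Fix $q$ and put $b=\max\{2,\lfloor K/2\rfloor\}\in[K/3,K]$. The lower half contains $s=\lfloor\lfloor A/2\rfloor/b\rfloor\ge1$ disjoint blocks of size $b$, and $A/(6K)\le s\le A/(2b)$. Independently in each block, choose a uniform ordered pair of distinct actions. Raise the first by $\Delta=26\varepsilon$ and lower the second by $\Delta$. By (2), every resulting vector has loss at least $\frac\Delta2(1-e^{-1/12})>\varepsilon$.

A block's contribution to $\langle\theta,\theta'\rangle$ is symmetric and bounded by $2\Delta^2$. It is nonzero with probability at most $4/b$. Since $\cosh z-1\le(e^z-1)^2/2$ for $z\ge0$, the right side of (3) is at most

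$$\Big(1+\tfrac4b\big(\cosh(8n\Delta^2)-1\big)\Big)^s\le\exp\Big(\frac{9A}{K^2}\big(e^{8n\Delta^2}-1\big)^2\Big).$$

This is below two if $8n\Delta^2\le\log(1+K/(4\sqrt A))$. The ranking $q$ is correct under $\mathbb P_0$, and $\log(1+z/4)\ge\frac14\log(1+z)$. The lower bound on $N_{\rm one}$ follows.

For bounded $A$, this also proves the other two lower bounds. We may therefore assume that $A$ exceeds a universal constant, and in particular that $A\ge1000$.

**Reusable certificates.** Put $b=\max\{K,1000\}$, $s=\lfloor A/b\rfloor$, and $\rho=s/A$. Then $10^{-3}\le K\rho\le1$ and $\rho\le10^{-3}$. Independently in each of $s$ disjoint blocks of size $b$, raise one uniform action by $\Delta$.

Let $\hat q$ be an accepted ranking, chosen arbitrarily if none exists. Completeness and reusable validity give $\ell_K(\hat q,v)\le\varepsilon$ with probability at least $.8$.

Let $T$ contain the $2s$ actions ranked highest by $\hat q$. Suppose that at least $s/2$ raised actions lie outside $T$. A loss of $\Delta$ occurs if exactly one draw lies in $T$, that draw is unraised, and another draw is raised. This event has probability at least

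$$K\rho\,(1-2\rho)^{K-1}\big[1-(1-\rho/2)^{K-1}\big]\ge c_1$$

for a universal $c_1>0$. Set $\Delta=2\varepsilon/c_1$. Then $T$ contains more than $s/2$ raised actions with probability at least $.8$.

For a fixed set of size $2s$, the number of raised members is a sum of independent indicators with mean at most $2s/b$. Chernoff's bound shows that it exceeds $s/2$ with probability at most $p_*=(4e/b)^{s/2}$.

Fano's inequality states that the success probability times $\log(1/p_*)$ is at most $\log2$ plus the mutual information between $v$ and the data. That information is at most $\max_v\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le4sn\Delta^2$. Therefore

$$.4\,s\log\frac b{4e}\le4sn\Delta^2+\log2.$$

Since $b\ge1000$, we obtain $4n\Delta^2\ge.2\log(b/4e)\ge.1\log K$.

**Rectangular certificates.** Put $\Delta=8\varepsilon$ and suppose that $n\Delta^2\le.01\log A$. Raise each action by $\Delta$ independently with probability $A^{-3/4}$. By (3),

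$$1+\chi^2(\bar{\mathbb P}\|\mathbb P_0)\le\exp\big(A^{-1/2}e^{4n\Delta^2}\big)=1+o(1).$$

Here and below, $o(1)$ refers to $A\to\infty$ and is uniform in the other parameters. Probabilities under $\mathbb P_0$ and $\bar{\mathbb P}$ thus differ by $o(1)$.

Let $L_a=\prod_{i:X_i=a}(1+2\Delta(2Y_i-1))$. Then

$$\mathbb E_0L_a^{-1}=\Big(1+\frac{4\Delta^2}{A(1-4\Delta^2)}\Big)^N\le A^{.08}.$$

Two applications of Markov's inequality show that, with probability $1-o(1)$, at most $A/20$ actions have $L_a<A^{-1/8}$. Under the posterior, actions are raised independently. Each action with $L_a\ge A^{-1/8}$ is raised with posterior probability at least $A^{-7/8}/2$.

Let $T=\{a:u_a<1/2+\Delta\}$. On the preceding event, if $|T|>A/10$, then the posterior probability that the box contains $v$ is at most $\exp(-A^{1/8}/40)$. Coverage under the mixture therefore forces $\bar{\mathbb P}(|T|>A/10)\le.1+o(1)$.

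Consequently, with $\mathbb P_0$-probability at least $.8-o(1)$, the box contains the constant vector $1/2$ and $|T|\le A/10$. Fix $q$. The box then also contains the vector that raises every lower-half action outside $T$. These actions have mass at least $1/3$, so (2) gives

$$R_K\ge\tfrac\Delta2(1-e^{-1/3})>\varepsilon.$$

The correct ranking $q$ is accepted with probability at most $.2+o(1)$, contradicting completeness. □

### A.3 Proof of Theorem 1: reusable and rectangular upper bounds

Let $\hat v_a=n^{-1}\sum_{i:X_i=a}Y_i$. Bernstein's inequality gives

$$\mathbb P(|\hat v_a-v_a|>z)\le2\exp\big(-nz^2/(2+z)\big). \tag{4}$$

If $n$ is a large multiple of $\log A/\varepsilon^2$, the box $\hat v\pm\varepsilon/4$ contains $v$ with probability at least $.9$. On this event, every vector in the box is within $\varepsilon/2$ of $v$ in each coordinate. Every correct ranking then has $\Gamma_K\le\varepsilon$. Accepting on this condition gives the rectangular bound.

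For the reusable bound, observe that

$$\sup_q|\ell_K(q,\hat v)-\ell_K(q,v)|\le2\,\mathbb E_C\max_{a\in C}|\hat v_a-v_a|.$$

For each fixed $C$, apply (4) with a union bound over at most $K$ actions and integrate the tail. The right side then has expectation $\lesssim\sqrt{\log K/n}+\log K/n$. If $n$ is a large multiple of $\log K/\varepsilon^2$, Markov's inequality makes it at most $\varepsilon/4$ with probability at least $.9$.

Accept $q$ when $\ell_K(q,\hat v)\le3\varepsilon/4$. On that event, all losses up to $\varepsilon/2$ are accepted and all losses above $\varepsilon$ are rejected. □

### A.4 Proof of Lemma 2

Write the candidates as $a_1,\dots,a_K$, and let $g_k=|m_{a_k}-\max_{k'\ne k}m_{a_{k'}}|$.

Suppose that the set has positive loss. Let $i$ be the selected action and $j\ne i$ a best action, and put $g=m_i-m_j\ge0$. A draw of $j$ has $g_k=g$, and a draw of $i$ has $g_k\le g$. Hence

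$$v_j-v_i=tx_j-tx_i-g\le2\max_k\big(t|x_{a_k}|-g_k/2\big)_+.$$

The same upper bound holds for a set with zero loss.

For every $y\ge0$,

$$(t|x_a|-y-t_a)_+\le\frac{t^2x_a^p}{4(t_a+y)}.$$

Indeed, the left side vanishes unless $|x_a|\ge1$. In that case, use $z-w\le z^2/(4w)$ and $x_a^2\le x_a^p$. It follows that

$$\max_k\big(t|x_{a_k}|-g_k/2\big)_+\le t+\sum_k\Big[(t_{a_k}-t)+\frac{t^2x_{a_k}^p}{4(t_{a_k}+g_k/2)}\Big].$$

Each $a_k$ is independent of the other draws, and $K\sum_a\beta_a(t_a-t)=t$. The right side therefore has expectation $2t+Kt\Psi_p/4$. □

### A.5 Proof of Lemma 3

**The pilot.** For an interval $I$ of actions, let $N_I$ be its observation count and $\bar Y_I$ its mean reward. Define

$$m_a=\min\Big\{1,\ \min_{I\subseteq[a,A],\,N_I>0}\big(\bar Y_I+\sqrt{\Lambda/N_I}\big)\Big\}.$$

This vector is nondecreasing and lies in $[0,1]^A$. Put $\eta=8\Lambda/N$, so that $r=\eta\Lambda/t^2$.

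Given the sampled actions, Hoeffding's inequality places $\bar Y_I$ within $\sqrt{\Lambda/N_I}$ of its conditional mean, except with probability $2e^{-2\Lambda}$. If $\beta(I)\ge\eta$, Chernoff's bound gives $N_I\ge N\beta(I)/2$, except with probability $e^{-\Lambda}$. There are at most $A^2$ intervals, so all these statements hold with probability at least $.99$.

Assume this event and that $v$ is nondecreasing. Then $d_a=m_a-v_a$ satisfies

$$0\le d_a\le v_c-v_a+\sqrt{\eta/\beta([a,c])}\qquad\text{for all }c\ge a. \tag{5}$$

When $\beta([a,c])<\eta$, the upper bound is trivial. Taking $c=a$ gives $\beta_ad_a^2\le\eta$, which is the first claim.

**Light actions and small errors.** An action with $\beta_a<A^{-3}$ has $\omega_a\le KA\beta_a\le1/A$. Together, these actions contribute at most $\eta/t^2\le r$ to $\Psi_2$. Actions with $d_a\le z_0:=tr^{1/3}$ contribute at most $r^{2/3}$.

**The remaining actions.** These satisfy $z_0<d_a\le\sqrt{\eta A^3}\le A^{3/2}z_0$. They fall into $O(\Lambda)$ classes of the form $z<d_a\le2z$, where $z=2^kz_0$ and $k\ge0$.

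Fix one class and one value $w$ of $W$. Divide the class into cells indexed by $j\in\mathbb Z$, according to

$$v_a-w\in[jz/2,(j+1)z/2).$$

Apply (5) to the first action $a$ and last action $c$ of a nonempty cell. It gives $z<z/2+\sqrt{\eta/\beta([a,c])}$. The cell therefore has mass at most $4\eta/z^2$, and $\sum\beta_ad_a^2\le16\eta$ over the cell.

Every action in cell $j$ has $|m_a-w|\ge(|j|-5)_+z/2$. At most $A$ cells are nonempty. The class consequently contributes at most

$$\frac{16\eta}{t^2}\sum_{j\text{ nonempty}}\frac{t}{t+(|j|-5)_+z/4}\le\frac{16\eta}{t^2}\Big(11+\frac{8t}z\sum_{i=1}^A\frac1i\Big)\lesssim\frac\eta{t^2}\Big(1+\frac{\Lambda t}z\Big).$$

Summing over classes gives $O(r+rt/z_0)=O(r^{2/3})$. The bound is uniform in $w$, so it also holds after averaging over $W$. □

### A.6 Proof of Theorem 4 and the pointwise upper bound in Theorem 1

**The test.** Put $t=\varepsilon/5$ and build the pilot from $N$ observations. By (1), a loss above $\varepsilon$ implies $\Psi_p>2/K$, whatever the pilot is.

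Take an independent second sample of size $\mathrm{Poisson}(N)$. To keep a fixed budget of $101N$, reject if this size exceeds $100N$. This has probability at most $.01$ and cannot harm validity. We analyze the untruncated sample, conditionally on the pilot.

Action $a$ receives an independent $\mathrm{Poisson}(n_a)$ number of observations, where $n_a=N\beta_a$. Their residuals $\xi=(Y-m_a)/t$ have mean $x_a$ and satisfy $|\xi|\le1/t$. Define

$$T_a=n_a^{-p}\sum_{i_1,\dots,i_p\text{ distinct}}\xi_{i_1}\cdots\xi_{i_p},\qquad\hat\Psi=\sum_a\beta_a\omega_aT_a,$$

where the first sum runs over ordered tuples of observations of $a$. Accept when $\hat\Psi\le1/K$.

The $k$th factorial moment of the count is $n_a^k$. Grouping pairs of tuples by their number $j$ of shared observations gives

$$\mathbb ET_a=x_a^p,\qquad \mathbb ET_a^2=\sum_{j=0}^p\binom pj^2j!\,x_a^{2(p-j)}\Big(\frac{\mathbb E\xi^2}{n_a}\Big)^j\le\Big(x_a^2+\frac p{n_at^2}\Big)^p. \tag{6}$$

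We will verify that

$$\operatorname{Var}\hat\Psi\le10^{-3}\big(K^{-2}+\Psi_p/K\big). \tag{7}$$

Under (7), Chebyshev's inequality gives rejection with probability at least $.99$ when $\Psi_p>2/K$. It gives acceptance with probability at least $.99$ when $\Psi_p\le1/(2K)$. Below, $\lambda$ is a sufficiently large universal constant, and we ignore rounding of $N$.

**Any proposal, $K\le\sqrt A$.** Take $p=2$ and $N=\lambda K\sqrt A/t^2$. The identity in (6) gives

$$\operatorname{Var}\hat\Psi\le\frac{4\Psi_2}{Nt^2}+\frac{2A}{(Nt^2)^2},$$

which implies (7). Moreover,

$$Kr^{2/3}=4\lambda^{-2/3}\Lambda^{4/3}(K/A)^{1/3}\le4\lambda^{-2/3}\Lambda^{4/3}A^{-1/6}.$$

For large $\lambda$, this is small uniformly in $A$. In particular $r\le1$. If $q$ is correct, Lemma 3 gives $\Psi_2\le1/(2K)$ with probability at least $.99$. This proves Theorem 4.

**Uniform proposal, $K>\sqrt A$.** If $A$ is bounded or $K>A^{3/5}$, the rectangular certificate already has the required order. Assume therefore that $A$ is large and $K\le A^{3/5}$.

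Let $p$ be the least even integer with $2^p\ge1000K^2/A$. Then $p\asymp\log(1+K/\sqrt A)$ and $p\le\log A$. Set

$$n=\lambda p/t^2,\qquad\zeta=\sqrt{8\Lambda/(\lambda p)}.$$

If $t\zeta>1$, then $|x_a|\le\zeta$ automatically. If $t\zeta\le1$, add one check: reject when $|n^{-1}\sum_i\xi_i|>2\zeta$ at some action. The Bernstein bound (4) also holds for the compound Poisson averages $n^{-1}\sum_it\xi_i$ about their means. Thus, with probability at least $.99$, every $n^{-1}\sum_i\xi_i$ is within $\zeta$ of its mean $x_a$. On that event the check passes if $\max_a|x_a|\le\zeta$, and it rejects if $\max_a|x_a|>3\zeta$.

It remains to treat $\max_a|x_a|\le3\zeta$. Since $\max\{1,|x|\}\le e^{x^2}$,

$$\max\{1,|x_a|\}^p\le e^{72\Lambda/\lambda}\le A^{1/40}. \tag{8}$$

By (6), $\mathbb ET_a^2\le(x_a^2+1/\lambda)^p$. This is at most $2^{-p}$ when $|x_a|\le1/2$. Otherwise it is at most $x_a^{2p}e^{4p/\lambda}\le A^{1/20}x_a^p$. Hence

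$$\operatorname{Var}\hat\Psi\le2^{-p}/A+A^{-19/20}\Psi_p,$$

which implies (7) and proves validity.

Finally, suppose that $q$ is correct. Here $r\le\Lambda^2/A\le1$. On the event of Lemma 3 we have $\max_a|x_a|\le\zeta$, and (8) gives

$$\Psi_p\le A^{1/40}\Psi_2\lesssim A^{1/40}(\Lambda^2/A)^{2/3}=o(A^{-3/5}).$$

Thus $\Psi_p\le1/(2K)$ for large $A$. The pilot, the truncation, the added check, and the final comparison each fail with probability at most $.01$. □

### A.7 Proof of Theorem 5

**Two priors.** Choose an integer $L\ge1/\alpha$. Let $P_j$, for $|j|\le L$, be the Lagrange basis polynomials at the nodes $j/L$. For small $h>0$, put $c_j=(P_j(h)+P_j(-h))/2$. This is an even polynomial in $h$, so $c_j=\mathbf 1\{j=0\}+O_L(h^2)$.

By interpolation, the positive measures

$$\sum_j(c_j)_+\delta_{j/L}\qquad\text{and}\qquad\tfrac12(\delta_h+\delta_{-h})+\sum_j(-c_j)_+\delta_{j/L}$$

have equal moments of orders $0,\dots,2L$. Normalize them to probability measures $\nu_0$ and $\nu_1$. For small $h$, we have $\int|z|\,d\nu_0=O_L(h^2)$ and $\nu_1(\{h\})\ge1/3$.

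Put $\Delta=20\varepsilon/h$. On the lower half, let $v_a=1/2+\Delta Z_a$, with the $Z_a$ drawn independently from one of these priors. All other values equal $1/2$.

Under $\nu_0$, the expected loss is at most $2K\Delta\int|z|\,d\nu_0=O_L(Kh\varepsilon)$. Fix $h$ so that this is at most $\varepsilon/(100D)$, and then fix $\varepsilon_1$ so that $\Delta\le1/2$. The loss is at most $\varepsilon/D$ with probability at least $.99$.

Under $\nu_1$ and for large $A$, at least $A/8$ actions have $Z_a=h$ with probability at least $.99$. By (2), the loss then exceeds $h\Delta/20=\varepsilon$. The assumed certificate therefore forces total variation above $1/2$ between the two data mixtures.

**Indistinguishability.** We may assume $4n\Delta^2\le1$, since otherwise the claim holds. Condition on the sampled actions, with counts $N_a$. Rewards at different actions are then independent under each mixture. At a lower-half action, the squared $L^2(\mathbb P_0)$ distance between the two likelihood ratios is

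$$\sum_{k>2L}\binom{N_a}k(4\Delta^2)^k\Big(\int z^k\,d(\nu_0-\nu_1)\Big)^2.$$

Since $\mathbb E\binom{N_a}k\le n^k/k!$, its expectation is at most $4(4n\Delta^2)^{2L}$. Total variation is at most half the $L^2$ distance and is subadditive over independent coordinates. By Jensen's inequality, the full mixtures are within $A(4n\Delta^2)^L$ in total variation. Hence $4n\Delta^2\ge(2A)^{-1/L}$. □

### A.8 Proof of Theorem 6

**From residuals to return.** Let $e=\mathcal T_Kq-q$ and $b_h=H-h$. Any policy $\pi$ that chooses from the sampled set satisfies $\sum_a\pi(a|s)q(s,a)\le\mathcal F_Kq(s)$. With initial distribution $\mu$, telescoping gives

$$J(\pi)-\mu\mathcal F_Kq\le\sum_h\mathbb E_\pi e(S_h,A_h),$$

with equality for $\pi_{q,K}$. The return gap is therefore at most the sum of $\sum_h\mathbb E_\pi|e(S_h,A_h)|$ over the two policies $\pi_{q,K}$ and $\pi_{Q_K,K}$.

Both policies select by a ranking. If $F_i$ is the cumulative proposal mass in that ranking, action $i$ is selected with probability $w_i=\int_{F_{i-1}}^{F_i}Kz^{K-1}dz$. Thus $w_i\le K\beta_i$, and Cauchy–Schwarz gives

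$$\sum_i\frac{w_i^2}{\beta_i}\le\int_0^1K^2z^{2K-2}\,dz=\kappa.$$

Let $d$ and $d^\pi$ be the row visitation probabilities under $\beta$ and $\pi$. Multiplying likelihood ratios along a trajectory and conditioning on its row in layer $h$ yields

$$d^\pi\le K^{h+1}d,\qquad\sum_{\text{layer }h}(d^\pi)^2/d\le\kappa^{h+1}.$$

Call a row *heavy* if $Nd\ge8\log(100M)$. Let $E_h$ be the sum of $de^2$ over the heavy rows of layer $h$. Use Cauchy–Schwarz on heavy rows and $|e|\le b_h$ on the others. Since $\sum_hK^{h+1}b_h\le4K^H$,

$$J_K-J(\pi_{q,K})\le2\sum_h\sqrt{\kappa^{h+1}E_h}+\frac{64K^HM\log(100M)}N. \tag{9}$$

**The test.** Each visit to a row $(s,a)$ of layer $h$, with reward $Y$ and successor $s'$, gives

$$\xi=Y+\mathcal F_Kq(s')-q(s,a)\in[-b_h,b_h].$$

Let $N_{s,a}$ be the visit count and define

$$Z_h=\sum_{(s,a)\text{ in layer }h:\ N_{s,a}\ge2}\ \frac1{N_{s,a}-1}\sum_{i\ne j}\xi_i\xi_j.$$

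Accept if $Z_h\le\tau_h:=10b_h^3\sqrt M$ for every $h$.

Condition on the rows that the episodes visit in layer $h$. The residuals of that layer are then independent with means $e$. Consequently $Z_h$ has mean $G_h=\sum N_{s,a}\mathbf 1\{N_{s,a}\ge2\}e^2$ and variance at most $4b_h^2G_h+4Mb_h^4$.

If $q=Q_K$, every $G_h$ vanishes. Chebyshev's inequality bounds the rejection probability by $\sum_h.04/b_h^2<.1$.

Now suppose that the gap exceeds $\varepsilon$ and that $N$ is a large multiple of the stated upper bound. The last term of (9) is at most $\varepsilon/2$. Since $\kappa\ge4/3$, we have $\sum_h\kappa^{(h+1)/2}b_h^{3/2}\lesssim\kappa^{H/2}$. Some deterministic layer $h$ must therefore satisfy $NE_h\ge40\tau_h$.

With probability at least $.99$, every heavy row in that layer has $N_{s,a}\ge Nd/2\ge2$. Then $G_h\ge20\tau_h$, and Chebyshev's inequality bounds the conditional probability of $Z_h\le\tau_h$ by $.03$. The test accepts with probability at most $.04$.

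**Lower bound.** Let the first $H-1$ layers form a deterministic $B$-ary tree with zero rewards and uniform proposals. Take $q\equiv1/2$, so that tie priority determines $\pi=\pi_{q,K}$. For a leaf $y$, put $\varrho_y=d^\pi(y)/d(y)\le K^{H-1}$, and define

$$V=\sum_yd(y)\varrho_y^2=\Big(B\sum_{i=1}^Bw_i^2\Big)^{H-1}\ge1.$$

As $B\to\infty$, $B\sum_iw_i^2\to\kappa$. Fix $B$ so that $V\ge\kappa^{H-1}/2$.

Give leaf $y$ a highest-priority action of mass $1-1/K$. Add

$$s_y=\lceil Md(y)\varrho_y^2/(4V)\rceil$$

pairs of other actions, each action having mass $1/(2Ks_y)$. There are at most $M$ rows if $M\ge M_0:=10B^{H-1}$. When all final rewards are $\mathrm{Ber}(1/2)$, we have $q=Q_K$.

For the alternative, put $\Delta=10\varepsilon/V$. Perturb the two means of each pair at leaf $y$ by $\pm\Delta\varrho_y(1,-1)$, with independent fair signs. The assumption on $\varepsilon$ keeps all means in $[0,1]$. By (2), the local loss at $y$ is at least

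$$\tfrac12\Delta\varrho_y(1-e^{-1/4})>\Delta\varrho_y/10.$$

The comparator can follow $\pi$ to the leaf and select optimally there. The return gap thus exceeds $\Delta V/10=\varepsilon$.

Apply (3) with the final-layer rows as actions. Since $\cosh z\le e^{z^2/2}$,

$$1+\chi^2\le\prod_y\cosh\Big(\frac{4N\Delta^2d(y)\varrho_y^2}{Ks_y}\Big)^{s_y}\le\exp\Big(\frac{32N^2\Delta^4V^2}{K^2M}\Big).$$

A successful test requires this quantity to be at least two. As $K\ge\kappa$,

$$N\gtrsim\frac{K\sqrt M}{\Delta^2V}=\frac{KV\sqrt M}{100\,\varepsilon^2}\gtrsim\frac{\kappa^H\sqrt M}{\varepsilon^2}.\qquad\square$$
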